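# When Does an Unknown Link between Outcome Measures Yield Efficiency Gains? An Exact Bound and a Normal–Gamma Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials of one treatment often measure the same construct with different instruments, and no participant completes both. Parikh et al. (2025) showed, in a homoskedastic normal model, that such an auxiliary trial brings no asymptotic gain unless the link between the scales is known. We study this question in the standard linear measurement model, where each instrument reports a latent outcome with independent error. The link, the latent distributions and both error distributions are unknown and may depend on covariates. We derive the exact locally uniform efficiency bound for the average treatment effect and construct an estimator that attains it. The gain vanishes under every design for exactly two families of primary outcome distributions: normal with a common variance, and gamma with a common scale and origin. For any other pair of distinct light-tailed distributions, the gain is strictly positive at every allocation ratio but at most one. It can be as large as the gain from pooling under a known link. We also show that the gain disappears when the unknown link may be nonlinear.

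## 1 Introduction

Pooling evidence is especially difficult when trials did not measure the same outcome. Parikh et al. (2025) give a typical case from research on opioid use disorder. One trial scored withdrawal on a self-reported scale, another used a clinician-rated scale, and no patient was scored on both. They link the conditional means of the two outcomes through a scale factor $\alpha(X)$ and a shift $\beta(X)$. Under normal errors with constant variance, they find that the auxiliary study lowers the efficiency bound if $\alpha$ is known and leaves it unchanged otherwise. Since $\alpha$ is rarely known, this conclusion is discouraging.

The negative result has a simple explanation: the auxiliary mean contrast is one new number, and $\alpha$ is one new unknown. However, a trial reveals how treatment changes the whole outcome distribution, and a change of units acts on every feature of that change. We therefore ask: *if two noisy instruments measure one construct in unknown units and are never observed together, for which outcome distributions does the auxiliary study improve estimation of the treatment effect, and by exactly how much?*

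**Contributions.**

- We derive the efficiency bound as the limit of explicit quadratic programs in conditional cumulants (Theorem 1). The result needs no densities and no condition on zeros of characteristic functions.
- We give a necessary and sufficient condition for a gain. The equal-variance normal family and one gamma family are the only ones for which integration never helps (Theorem 2).
- We construct an estimator that attains the bound using only propensity scores and regressions of powers of the outcomes (Theorem 3).
- We show that an unknown increasing link, in place of an unknown linear one, removes the entire gain (Theorem 4).

Section 2 reviews related work and Section 3 fixes notation. Section 4 states the model and the main results. Section 5 computes the gain in two examples, and Section 6 concludes. Proofs are in Appendices A–D.

## 2 Relevant Literature

**Data Integration for Causal Inference.** Li and Luedtke (2023) and Graham et al. (2024) develop efficiency theory for sources that share conditional distributions. Wang et al. (2026) obtain gains with misaligned primary outcomes, provided both studies record a common secondary outcome. Xu et al. (2026) treat sources that share finitely many conditional functionals. Our finite-order quantities $\mathbb V_J$ are bounds of their type, with ratios of cumulant contrasts as the shared functionals. Their theory does not cover a model defined by latent convolutions, which imposes infinitely many equalities as well as positivity constraints. The general connection between efficiency gains and testable restrictions is studied by Chen and Santos (2018).

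**Latent Outcomes.** We use the congeneric measurement model (Jöreskog, 1971) with independent errors of unknown distribution. Fu and Green (2025) apply this model to experiments in which several measures are recorded on the same participants. Here each participant has only one.

**Identification from Higher Moments.** The use of cumulants to find a slope under measurement error goes back to Geary (1942). Reiersøl (1950) identified the exceptional role of normality in that problem, and Bickel and Ritov (1987) studied efficiency. Kivva et al. (2025) use higher moments across environments. These works observe the variables jointly. Balabdaoui et al. (2025) study identification from unlinked samples. The cancellation of a common error in a ratio of characteristic functions, which underlies our identity (3), appears in Bonhomme and Sauder (2011). Theorem 2 is in the tradition of characterizing normal and gamma laws by optimality of the sample mean (Kagan et al., 1973).

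## 3 Preliminaries

**Setup and Notations.** We observe $n$ independent copies of $O=(X,S,T,V)\sim P$. Here $X$ is a covariate vector and $T$ is a binary treatment. The primary study ($S=0$, with $n_0$ units) records $V=Y$. The auxiliary study ($S=1$) records $V=W$. Put

$$p_{st}(x)=P(S=s,T=t\mid X=x),\qquad \pi=p_{00}+p_{01},\qquad \rho=P(S=0).$$

The conditional effect is $\theta(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. The target is the average treatment effect (ATE) $\tau=\mathbb E[\theta(X)\mid S=0]$. We often suppress the argument $x$.

**Assumptions & Identification.** For some $\epsilon\in(0,1)$:

- **A.1** *(Ignorability)* $Y=Y(T)$, $W=W(T)$, and $(Y(t),W(t))\perp(S,T)\mid X$.
- **A.2** *(Positivity)* $p_{st}(X)\ge\epsilon$ for all $s,t$.

These identify $\theta$ as the difference of conditional means in the primary study.

**Influence Function.** Define the signed weights and the primary residual

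$$A_{st}=(-1)^{s+t+1}\frac{1\{S=s,T=t\}}{p_{st}(X)},\qquad R=(A_{00}+A_{01})\,(V-\mathbb E[V\mid X,S,T]).$$

With primary data alone, the efficient influence function is

$$\psi_0=\psi_X+\pi R/\rho,\qquad \psi_X=(1-S)(\theta-\tau)/\rho,$$

and the efficiency bound is $\mathbb V_0=\mathbb E\psi_0^2$ (Hahn, 1998).

**Efficiency Bound.** A *regular submodel* is a family $\{P_\eta:|\eta|<\eta_0\}$ that is differentiable in quadratic mean at $0$, with information $I>0$, and along which $\tau$ has a derivative $\dot\tau$ at $0$. Its Cramér–Rao bound is $\dot\tau^2/I$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) says that, for any estimator sequence and any $B>0$,

$$\sup_{H\subset\mathbb R\text{ finite}}\liminf_n\max_{\eta\in H/\sqrt n}\mathbb E_{P_\eta}\big[n\{\hat\tau-\tau(P_\eta)\}^2\wedge B\big]\ \ge\ \mathbb E\big[\mathcal N(0,\dot\tau^2/I)^2\wedge B\big].$$

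In a latent variable model, the submodels through a single law can be atypically few, for instance when an error is degenerate. We therefore work with shrinking neighborhoods, as in Koshevnik and Levit (1976). Given a model $\mathcal M$, an integer $q\ge3$ and $\delta\in(0,1/2)$, let $\mathcal U_{q,\delta}$ consist of the laws $P'\in\mathcal M$ such that:

- the law of $(X,S,T)$ under $P'$ has density in $[1-\delta,1+\delta]$ relative to its law under $P$;
- the conditional laws of $V$ given $(X,S,T)$ under $P'$ and $P$ are almost surely within $q$-Wasserstein distance $\delta$.

The *(locally uniform) efficiency bound* is

$$\mathbb V(P,\mathcal M)=\inf_{q,\delta}\ \sup\{\dot\tau^2/I:\ \text{regular submodels contained in }\mathcal U_{q,\delta}\}.$$

The submodels need not pass through $P$ itself. This bound constrains every estimator whose performance holds uniformly near $P$.

## 4 Data Integration with an Unknown Link

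We assume that both instruments measure one latent outcome $U(t)$.

- **A.3** *(Linear Measurement)* For unknown functions $\alpha>0$ and $\beta$,
$$Y(t)=U(t)+\xi_Y,\qquad \alpha(X)W(t)+\beta(X)=U(t)+\xi_W.\tag{1}$$
Given $X$, each error has mean zero and is independent of $U(t)$. All conditional distributions are otherwise unrestricted.

Let $\mathcal M$ be the set of observed laws with finite variance that satisfy A.1–A.3 for some $\epsilon$.

**Remark 1** (*On A.3*). Taking means in (1) gives the link of Parikh et al. (2025), with $\alpha$ and $\beta$ both unknown. Their normal model with $\alpha>0$ is the special case where $U(t)$ is a function of $X$ and the errors are normal. Thus A.3 is stronger than their mean link alone, and weaker than that link combined with their outcome model. It allows the instruments to differ in reliability, and it places no restriction on the primary data taken alone.

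Put $Z=\alpha(X)^SV$, and let $P_{st}$ be the law of $Z$ given $(X,S,T)=(x,s,t)$. For the observed law, A.3 says exactly that

$$P_{st}=F_t*N_s\tag{2}$$

for some latent laws $F_0,F_1$ and error laws $N_0,N_1$, with $\beta$ absorbed in $N_1$. Let $\kappa_j^{st}$ be the $j$th cumulant of $P_{st}$. Cumulants add under convolution, so the errors cancel between arms:

$$\Delta_j:=\kappa_j^{01}-\kappa_j^{00}=\kappa_j^{11}-\kappa_j^{10}=\alpha^j\Delta_j^W,\qquad j\ge1.\tag{3}$$

Here $\Delta_j^W$ is the cumulant contrast on the original scale of $W$, and $\Delta_1=\theta$. We impose one further condition, at the true law only.

- **A.4** *(Regularity)* Almost surely, $\epsilon\le\alpha\le1/\epsilon$ and $\mathbb E[e^{\epsilon|V|}\mid X,S,T]\le1/\epsilon$. Moreover, $\sum_{j\le J_0}\Delta_j^2\ge\epsilon^2$ for some fixed $J_0$.

When $X$ has finite support, the last condition only asks that treatment change the outcome distribution in each stratum. The mean effect may be zero.

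### 4.1 Semiparametric Efficiency Bound

Let $M_{st}$ be the moment generating function of $P_{st}$. Define polynomials $\phi^{st}_j$ by the formal expansion

$$\frac{e^{zv}}{M_{st}(z)}=1+\sum_{j\ge1}\phi_j^{st}(v)\frac{z^j}{j!}.$$

Differentiating $\log M_{st}$ with respect to the moments shows that $\phi_j^{st}$ is the influence function of $\kappa_j^{st}$. Multiplying the expansion by $v-\kappa_1^{st}$ and integrating gives $\int\phi_1^{st}\phi_j^{st}\,dP_{st}=\kappa_{j+1}^{st}$. Set

$$\Phi_j=\sum_{s,t}A_{st}\phi_j^{st}(Z),\qquad \Omega_{jl}=\mathbb E[\Phi_j\Phi_l\mid X],\qquad d_j=j\Delta_j,$$

$$m_j=\mathbb E[R\Phi_j\mid X]=\frac{\kappa_{j+1}^{00}}{p_{00}}+\frac{\kappa_{j+1}^{01}}{p_{01}}.$$

When an order $J$ is specified, these arrays are truncated to their first $J$ indices. The vector $d$ is the direction in which an error in $\alpha$ disturbs (3). Combinations orthogonal to $d$ can therefore serve as control variates. The largest conditional variance reduction they offer is

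$$G_J(x)=\max_{c\in\mathbb R^J:\ c^\top d=0}\{2c^\top m-c^\top\Omega c\},\qquad G(x)=\lim_{J\to\infty}G_J(x).\tag{4}$$

The limit exists because $G_J$ increases in $J$ and is at most $m_1=\mathbb E[R^2\mid X]$. Write $\mathbb V_J=\mathbb V_0-\rho^{-2}\mathbb E[\pi^2G_J]$.

**Theorem 1 (Efficiency bound under an unknown link).** *Under A.1–A.4,*

$$\mathbb V(P,\mathcal M)=\mathbb V_\star:=\mathbb V_0-\rho^{-2}\,\mathbb E\big[\pi(X)^2G(X)\big].$$

*If $X$ has finite support, this is also the local asymptotic minimax risk:*

$$\inf_{q,\delta}\ \sup_{B>0}\ \liminf_n\ \inf_{\hat\tau}\ \sup_{P'\in\mathcal U_{q,\delta}}\mathbb E_{P'}\big[n\{\hat\tau-\tau(P')\}^2\wedge B\big]=\mathbb V_\star .$$

*If the laws $P_{st}$ have densities, both statements remain true when $\mathcal U_{q,\delta}$ is further restricted to total variation distance $\delta$ from $P$.*

The main difficulty is the lower bound. A perturbation that respects (3) need not factor into probability laws as in (2), so the latent structure could in principle hold more information than the cumulants reveal. We show that it does not. An arbitrarily small exponential tilt, followed by arbitrarily small band-limited noise, makes the least favorable perturbation factor exactly.

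### 4.2 When Integration Yields a Gain

Call the primary pair $(P_{00},P_{01})$ *exceptional* if either of the following holds:

- both laws are normal with the same variance;
- they are the laws of $y_0+bE_0$ and $y_0+bE_1$, where $b\ne0$ and $E_0,E_1$ are unit-scale gamma variables of any shapes.

**Theorem 2 (Characterization of no gain).** *Assume A.1–A.4, and fix $x$ at which both primary arms have positive variance.*

*(a) $G(x)=0$ if and only if there is a real number $a$ such that*

$$\frac{\kappa_{j+1}^{00}}{p_{00}}+\frac{\kappa_{j+1}^{01}}{p_{01}}=a\,j\,(\kappa_j^{01}-\kappa_j^{00})\qquad\text{for all }j\ge1.\tag{5}$$

*(b) If the primary pair is exceptional, then $G(x)=0$ under every design. Otherwise $G(x)>0$ for all but at most one value of the allocation probability $p_{01}/\pi$.*

*(c) If the two primary laws are translates of each other, or are both symmetric, then under any given design $G(x)=0$ if and only if they are normal with the same variance.*

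**Corollary 1.** *Suppose the primary study randomizes with a constant probability. If its arms are nondegenerate and not exceptional on a covariate set of positive probability, then $\mathbb V_\star<\mathbb V_0$ for all but at most one randomization probability.*

Condition (5) involves only the primary study. The size and reliability of the auxiliary study affect how large the gain is, but not whether it exists. The one excluded allocation in (b) can occur: a standard exponential law and its reflection satisfy (5) under 1:1 allocation.

### 4.3 ATE Estimation

Choose an order $J$ and a truncation level $L$, and split the sample in half. For each half, use the other half as follows.

1. Estimate $p_{st}$ and $\mu_j^{st}(x)=\mathbb E[V^j\mid X=x,S=s,T=t]$ for $j\le2J$. Clip the estimates to $[1/L,1]$ and $[-L^j,L^j]$, respectively.
2. Convert these moments to cumulant contrasts $\hat\Delta_j$ (primary) and $\hat\Delta^W_j$ (auxiliary). Let $\hat\alpha$ be the smallest minimizer of $\sum_{j\le J}(\hat\Delta_j-a^j\hat\Delta_j^W)^2$ over $a\in[1/L,L]$. Put $\hat D_j=\hat\Delta_j-\hat\alpha^j\hat\Delta_j^W$.
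3. Form $\hat\theta,\hat\pi,\hat R,\hat\Phi,\hat m,\hat d,\hat\Omega$ by substitution, and set any negative eigenvalues of $\hat\Omega$ to zero. With $\hat\Pi$ the projection onto $\hat d^\perp$, put
$$\hat c=(\hat\Pi\hat\Omega\hat\Pi+L^{-1}\mathrm{Id})^{-1}\hat\Pi\hat m.$$

The estimator is

$$\hat\tau=\frac1{n_0}\sum_{i=1}^n\hat\Gamma(O_i),\qquad \hat\Gamma=(1-S)\hat\theta+\hat\pi\big\{\hat R-\hat c^\top(\hat D+\hat\Phi)\big\}.\tag{6}$$

Setting $\hat c=0$ gives the usual cross-fitted doubly robust estimator (Chernozhukov et al., 2018). Let $\zeta(x)$ be the largest absolute error among the estimates in step 1, and let $\|\zeta\|_2$ be its $L^2$ norm over $X$.

**Theorem 3 (Attaining the bound).** *Assume A.1–A.4.*

*(a) Take $J=\lceil\log\log n\rceil$ and $L=\log n$. If $\|\zeta\|_2=O_p(n^{-1/4-\gamma})$ for some $\gamma>0$, then*
$$\sqrt n(\hat\tau-\tau)\rightsquigarrow\mathcal N(0,\mathbb V_\star).$$
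*The sample variance of $(n/n_0)\{\hat\Gamma-(1-S)\hat\tau\}$ is consistent for $\mathbb V_\star$.*

*(b) For every $\gamma>0$ there are fixed $J,L,q,\delta$ with the following property. Along any sequence $P_n\in\mathcal U_{q,\delta}$ with $\|\zeta\|_2=o_{P_n}(n^{-1/4})$, the sequence $\sqrt n\{\hat\tau-\tau(P_n)\}$ is tight. Each of its weak limit points is centered normal with variance at most $\mathbb V_\star+\gamma$.*

*If $X$ has finite support, sample proportions and cell averages satisfy both rate conditions.*

**Remark 2** (*Using fewer restrictions*). For fixed $J\ge J_0$ and large $L$, asymptotic normality uses A.3 only through the first $J$ identities in (3), and the asymptotic variance never exceeds $\mathbb V_0$. For $J=2$, it suffices that the errors be conditionally uncorrelated with $U(t)$, with variances that do not depend on the arm.

### 4.4 Nonlinear Links

Some restriction on the errors is needed for a gain, because the mean link alone is locally vacuous when $\theta\neq0$. Parikh et al. (2025) also ask what happens beyond linear links. Let $\mathcal M_{\rm mon}\supset\mathcal M$ be the model in which the first equation of (1) becomes

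$$Y(t)=g(X,U(t))+\xi_Y,$$

where $g(x,\cdot)$ is unknown, smooth and strictly increasing.

**Theorem 4 (No gain under an unknown monotone link).** *If $P$ satisfies A.1–A.4 and $X$ has finite support, then $\mathbb V(P,\mathcal M_{\rm mon})=\mathbb V_0$.*

Thus an analyst who requires uniform validity under nonlinear links loses the whole gain, even when the true link is linear.

## 5 Size of the Gains

As a benchmark, suppose $\alpha$ is known and the two mean contrasts are pooled by inverse variance. This lowers the conditional variance $m_1$ by $G_a=m_1^2/\Omega_{11}$. In the normal model of Parikh et al. (2025), this is their known-link gain. The ratio $G/G_a$ measures how much of it is available without knowing the link. The following formulas are derived in Appendix B.

**Treatment changes the spread.** If all four cells are normal, then

$$\frac{G}{G_a}=\frac{4\Delta_2^2\,\Omega_{11}}{4\Delta_2^2\,\Omega_{11}+\theta^2\,\Omega_{22}}.\tag{7}$$

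The table evaluates (7) for equally reliable instruments, 1:1 allocation in both studies, and a control standard deviation (SD) of one.

| | treated SD $1$ | treated SD $0.9$ | treated SD $0.8$ |
|---|---|---|---|
| $\theta=0.2$ | 0 | 0.66 | 0.88 |
| $\theta=0.5$ | 0 | 0.24 | 0.55 |

The first column is the earlier negative result. At an effect size of $0.2$, a ten percent reduction in spread recovers two thirds of the known-link gain. As $\theta\to0$ with unequal variances, the ratio tends to one.

**Treatment shifts a non-normal outcome.** Suppose the four laws $P_{st}$ are translates of one density with variance $\sigma^2$ and finite Fisher information $\mathcal I$. Then

$$G/G_a=1-1/(\sigma^2\mathcal I).\tag{8}$$

For Laplace outcomes the ratio is $1/2$. As the auxiliary study grows, the variance approaches the bound for a known location shift (Stein, 1956; Athey et al., 2023). Here the shift structure is learned from the auxiliary study and need not be assumed.

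## 6 Discussion & Conclusion

**Summary.** In the linear measurement model, an auxiliary study on an unrelated scale typically improves first-order efficiency, with no known link and no jointly measured participants. The exact gain is given by (4) and attained by (6). It vanishes under every design only for the normal and gamma families of Theorem 2.

**Limitations & Future Work.** Caution about the link is still warranted. The estimator is generally biased if the identities it uses fail, and A.3 is an idealization for bounded integer scores. High-order cumulants are noisy, so a small $J$ is the realistic choice in trials of ordinary size. Our results are asymptotic and exclude strata where treatment leaves the distribution unchanged. They also require both arms in both studies, so they do not cover the single-arm auxiliary data analyzed by Parikh et al. (2025). Weak effects and parametric nonlinear links remain open.

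## References

- Athey, S., Bickel, P., Chen, A., Imbens, G., and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. *JRSS B*, 85.
- Balabdaoui, F., Slawski, M., and Steffani, J. (2025). Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.
- Bickel, P. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Ann. Statist.*, 15.
- Bonhomme, S. and Sauder, U. (2011). Recovering distributions in difference-in-differences models. *Rev. Econ. Stat.*, 93.
- Chen, X. and Santos, A. (2018). Overidentification in regular models. *Econometrica*, 86.
- Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 21.
- Fu, J. and Green, D. (2025). Causal inference for experiments with latent outcomes. arXiv:2505.21909.
- Geary, R. (1942). Inherent relations between random variables. *Proc. Roy. Irish Acad. A*, 47.
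- Graham, E., Carone, M., and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.
- Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66.
- Jöreskog, K. (1971). Statistical analysis of sets of congeneric tests. *Psychometrika*, 36.
- Kagan, A., Linnik, Yu., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- Kivva, Y., Akbari, S., Salehkaleybar, S., and Kiyavash, N. (2025). Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756.
- Koshevnik, Yu. and Levit, B. (1976). On a non-parametric analogue of the information matrix. *Theory Probab. Appl.*, 21.
- Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika*, 110.
- Parikh, H., Nguyen, T. Q., Stuart, E., Rudolph, K., and Miles, C. (2025). A cautionary tale on integrating studies with disparate outcome measures for causal inference. arXiv:2505.11014.
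- Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18.
- Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp.*, 1.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- Wang, N., Josey, K., Bekelman, D., and Barnatchez, K. (2026). Adaptive data fusion with misaligned outcomes using control variates. arXiv:2612.17615.
- Xu, Z., Shojaie, A., and Witten, D. (2026). Efficient borrowing from external data under exchangeability of conditional functionals. arXiv:2612.41554.

## Appendix A. Proof of the Lower Bound in Theorem 1

In this appendix a hat denotes the Fourier transform, $\hat\mu(\omega)=\int e^{i\omega y}\,d\mu(y)$. Fix $q$ and $\delta$, and put $r=q+2$. We may assume $\mathbb V_\star>0$.

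**Lemma 1.** *For every $\delta_1>0$ there are a probability density $k$ and a number $\omega_0$ with the following properties.*

*(i) $\int|y|^qk\le\delta_1^q$, $k(y)\asymp(1+|y|)^{-r}$, and $\hat k=0$ outside $[-\omega_0,\omega_0]$.*

*(ii) Let $b$ be smooth on $[-\omega_0,\omega_0]$ with $b(-\omega)=\overline{b(\omega)}$, and let $\|b\|$ be its $C^{r+3}$ norm. The function $k[b]$ with Fourier transform $b\hat k$ is real and continuously differentiable, and*
$$|k[b](y)|+(1+|y|)\,|k[b]'(y)|\le C\|b\|\,k(y).$$

*Proof.* Let $k_0\propto(1+y^2)^{-r/2}$. Let $\varrho$ be a Schwartz probability density whose transform is supported in $[-1,1]$. For example, take the normalized square of the inverse transform of a real even bump on $[-1/2,1/2]$. Put $k=k_0*\varrho$.

Then $k[b]=k_0*\varrho_b$, where $\hat\varrho_b=b\hat\varrho$. Integration by parts gives $|\varrho_b(v)|\le C\|b\|(1+|v|)^{-r-3}$. For $l=0,1$,

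$$|k_0^{(l)}(y-v)|\le C(1+|y|)^{-r-l}(1+|v|)^{r+l}.$$

Hence $|k[b]^{(l)}(y)|\le C\|b\|(1+|y|)^{-r-l}$. Restricting the convolution to a bounded interval gives $k(y)\ge C^{-1}(1+|y|)^{-r}$. Finally, rescale $k$ to make its $q$th moment small. This changes only $\omega_0$ and the constants. ∎

**Step 1: the least favorable direction.** Let $\mathcal C$ be the closure in $L^2(P)$ of the square-integrable variables $c(X)^\top\Phi$, over all $J$ and all measurable $c$ with $c^\top d=0$. Let $\psi_\star$ be the residual of $\psi_0$ after projection onto $\mathcal C$. Minimizing conditionally on $X$ for each $J$ gives $\mathbb V_J$, so $\mathbb E\psi_\star^2=\mathbb V_\star$.

Elements of $\mathcal C$ have mean zero given $(X,S,T)$. Therefore $\psi_\star=\psi_X+h$, where

$$\mathbb E[h\mid X,S,T]=0,\qquad h\perp\mathcal C,\qquad \mathbb E[h\,\pi R/\rho]=\mathbb Eh^2.\tag{9}$$

Take for $c$ a truncation of the component of $\mathbb E[h\Phi\mid X]$ orthogonal to $d$. Since $h\perp\mathcal C$, this component is zero for every $J$. Thus there is a measurable function $a$ with

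$$\mathbb E[h\Phi_j\mid X]=a(X)\,d_j(X)\qquad\text{for all }j.\tag{10}$$

Put $\bar h=\mathbb E[h^2\mid X]^{1/2}$. Applying Cauchy–Schwarz to (10) for $j\le J_0$ gives $|a|\le C\bar h$.

Write $h_{st}$ for $h$ as a function of $Z$ in cell $(x,s,t)$. On the strip $|\mathrm{Re}\,z|<\epsilon^2/4$, define

$$\Lambda_{st}(z)=\frac{\int h_{st}(v)e^{zv}\,dP_{st}(v)+s\,a\,z\,M_{st}'(z)}{M_{st}(z)}.$$

By A.4, $\int e^{\epsilon^2|v|}dP_{st}\le1/\epsilon$. The numerator is therefore holomorphic and bounded by $C\bar h(1+|z|)$, and $\Lambda_{st}$ is meromorphic. We have $\Lambda_{st}(0)=0$, and the $j$th derivative at zero is $\int h_{st}\phi_j^{st}dP_{st}+saj\kappa_j^{st}$. By (3) and (10), all derivatives of $\Lambda_{01}-\Lambda_{00}-\Lambda_{11}+\Lambda_{10}$ vanish at zero. Hence, throughout the strip,

$$\Lambda_{11}-\Lambda_{01}=\Lambda_{10}-\Lambda_{00}.\tag{11}$$

**Step 2: moving off the zeros.** Fix $k$ from Lemma 1. For each $x$, the function $\prod_{s,t}M_{st}$ has countably many zeros in the strip. By Fubini's theorem, almost every $u\in(0,\epsilon^2/8)$ has the following property: for almost every $x$, no $M_{st}(u+i\omega)$ vanishes for $|\omega|\le\omega_0$. Take such a $u$.

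A superscript $u$ denotes tilting a law by $e^{uv}$ and renormalizing. The factors in (2) have finite moment generating functions at $u$, because their product does. Tilting preserves convolution, so $P_{st}^u=F_t^u*N_s^u$. The functions

$$\lambda_{st}(\omega)=\Lambda_{st}(u+i\omega)-\Lambda_{st}(u)$$

vanish at zero and satisfy the hypotheses of Lemma 1(ii). By (11), the difference $b=\lambda_{1t}-\lambda_{0t}$ does not depend on $t$.

**Step 3: an exact submodel.** Let $\mathcal X_K$ be the set of $x$ with $|a|+\max_{s,t}\|\lambda_{st}\|\le K$. Its probability tends to one as $K\to\infty$. For $x\in\mathcal X_K$, define

$$k_{t,\eta}=k+\eta\,k[\lambda_{0t}],\qquad \tilde k_{s,\eta}=k+s\eta\,\{k[b]-2a\,(yk)'\}.$$

These functions integrate to one. By Lemma 1, they lie between $k/2$ and $3k/2$ for small $\eta$, uniformly on $\mathcal X_K$. Define the law of $Z$ in cell $(x,s,t)$ by

$$e^{sa\eta}Z\ \sim\ (F_t^u*k_{t,\eta})*(N_s^u*\tilde k_{s,\eta}).\tag{12}$$

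Outside $\mathcal X_K$, use (12) with $\eta=0$. Set $V=Z/\alpha^S$, and multiply the law of $(X,S,T)$ by $1+\eta\psi_X$. This is legitimate because $\psi_X$ is bounded and has mean zero. Call the resulting law $P_\eta$.

The first factor in (12) does not depend on $s$, and the second does not depend on $t$. Hence $P_\eta\in\mathcal M$, with scale factor $\alpha e^{a\eta}$ on $\mathcal X_K$.

*The family lies in $\mathcal U_{q,\delta}$.* We use $W_q^q(\mu,\mu')\le2^{q-1}\int|v|^q\,d|\mu-\mu'|$ (Villani, 2009, Theorem 6.15). By A.4, tilting moves each $P_{st}$ by $O(u^{1/q})$, uniformly in $x$. The two kernels move it by at most $3\delta_1$. Rescaling and reweighting contribute $O(\eta)$. It therefore suffices to take $\delta_1$ and $u$ small, and then $\eta_0$ small given $K$. If the $P_{st}$ have densities, the same choices make the total variation distance small, by $L^1$ continuity of translation and dominated convergence over $x$.

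*The family is differentiable in quadratic mean.* The density of $Z$ in a cell is

$$f_\eta(v)=e^{sa\eta}\,(P_{st}^u*g_\eta)(e^{sa\eta}v),\qquad g_\eta=k_{t,\eta}*\tilde k_{s,\eta}.$$

Lemma 1 gives $|\partial_\eta g_\eta|+|g_\eta'|\le C_Kg_\eta$, so $|\partial_\eta\log f_\eta(v)|\le C_K(1+|v|)$. The second moment of $Z$ is continuous in $\eta$. By generalized dominated convergence, the information is finite and continuous. A family with pointwise continuously differentiable root densities and continuous information is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6).

**Step 4: its Cramér–Rao bound.** At $\eta=0$ the cell density is $f=P_{st}^u*k*k$. The transform of $-(yk)'$ is $\omega\hat k'$. Thus, on $\mathcal X_K$, the derivative $\dot f$ has transform

$$\hat P_{st}^u\,\{\hat k^2\lambda_{st}+2sa\,\omega\hat k\hat k'\}-sa\,\omega\,(\hat P_{st}^u\hat k^2)'=\hat k^2H_u.$$

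Dropping the indices $st$, the factor $H_u$ is

$$H_u(\omega)=\frac{(M\Lambda)(u+i\omega)-M(u+i\omega)\Lambda(u)-sa\,i\omega M'(u+i\omega)}{M(u)}.$$

This expression has no poles, since $M\Lambda$ is holomorphic and $M(u)$ is bounded below. By Cauchy's estimates, $\|H_u\|\le C\bar h$ uniformly in $u$ and $x$. As $u\to0$, $H_u$ converges in this norm to the Fourier transform of $h_{st}P_{st}$.

Lemma 1 now gives $|\dot f|\le C\bar h\,(k*k)$, and $\dot f\to(h_{st}P_{st})*k*k$ pointwise. Also $f\ge C^{-1}(k*k)$, because $P_{st}^u$ gives mass at least $1/2$ to a fixed interval. These constants do not depend on $K$. Dominated convergence and Cauchy–Schwarz yield

$$\int\frac{\dot f^2}{f}\ \longrightarrow\ \int\frac{\{(h_{st}P_{st})*k*k\}^2}{P_{st}*k*k}\ \le\ \int h_{st}^2\,dP_{st}.$$

The left side is at most $C\bar h^2$, so we may also integrate over $x$. The design score $\psi_X$ is orthogonal to the conditional score. Hence, uniformly in $K$,

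$$I\le\mathbb E\psi_X^2+\mathbb Eh^2+o(1)=\mathbb V_\star+o(1)\qquad(u\to0).$$

It remains to compute $\dot\tau$. On $\mathcal X_K$, the mean of primary arm $t$ is linear in $\eta$, with slope $-i\lambda_{0t}'(0)=\Lambda_{0t}'(u)$. Let $\theta^u$ and $\tau^u$ be the effects under $P_0$. Then

$$\rho\,\dot\tau=\mathbb E[(1-S)(\theta^u-\tau^u)\psi_X]+\mathbb E\big[\pi\,1_{\mathcal X_K}\{\Lambda_{01}'(u)-\Lambda_{00}'(u)\}\big].$$

We have $|\Lambda_{0t}'(u)|\le C\bar h$ and $\Lambda_{01}'(0)-\Lambda_{00}'(0)=\mathbb E[hR\mid X]$. Let $K\to\infty$ and then $u\to0$. By (9), $\dot\tau\to\mathbb E\psi_X^2+\mathbb Eh^2=\mathbb V_\star$.

A zero score would force $\dot\tau=0$, so eventually $I>0$. The Cramér–Rao bounds of these submodels therefore have lower limit at least $\mathbb V_\star$. This proves $\mathbb V(P,\mathcal M)\ge\mathbb V_\star$. The minimax lower bound follows from the theorem quoted in Section 3. The upper bounds are proved in Appendix C. ∎

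## Appendix B. Proof of Theorem 2 and the Examples

**(a)** If $c^\top d=0$ and $c^\top m\neq0$, a small multiple of $c$ makes the objective in (4) positive. Thus $G=0$ exactly when every finitely supported $c$ orthogonal to $d$ is also orthogonal to $m$. Since $d\ne0$, this is equivalent to $m=ad$, which is (5).

**(b)** Suppose (5) holds at two allocation probabilities. The two coefficient vectors $(1/p_{00},1/p_{01})$ are linearly independent. Solving the two equations gives numbers $a_0,a_1$ with

$$\kappa_{j+1}^{0t}=a_t\,j\,\Delta_j\qquad(j\ge1,\ t=0,1).\tag{13}$$

Put $b=a_1-a_0$ and $\sigma_t^2=\kappa_2^{0t}$. Subtracting the two cases of (13) gives $\Delta_{j+1}=bj\Delta_j$, so $\Delta_j=(j-1)!\,b^{j-1}\theta$. It follows that

$$\kappa_{j+1}^{0t}=\sigma_t^2\,j!\,b^{j-1},\qquad \sigma_1^2-\sigma_0^2=b\theta.$$

By A.4, the cumulants determine the laws. If $b=0$, the laws are normal with equal variance. If $b\neq0$, then $P_{0t}$ is the law of $y_t+bE_t$, where $E_t$ is gamma with shape $\nu_t=\sigma_t^2/b^2$ and $y_t=\kappa_1^{0t}-\sigma_t^2/b$. The second identity gives $y_0=y_1$.

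Conversely, exceptional pairs satisfy (13), and hence satisfy (5) under every design. In the normal case take $a_t=\sigma_t^2/\theta$. In the gamma case take $a_t=b\nu_t/(\nu_1-\nu_0)$. The denominators are nonzero by A.4.

**(c)** Suppose (5) holds. Its case $j=1$ shows that $a\ne0$. For translates, $\Delta_j=0$ for all $j\ge2$. The same is true for symmetric laws: odd cumulants of order at least three vanish, and then (5) gives $\Delta_j=0$ for even $j$. In either case the two arms share all cumulants of order at least two. By (5), those of order at least three are zero. The converse follows from (b). ∎

**Corollary 1.** If $\mathbb V_\star=\mathbb V_0$ at two randomization probabilities, then $G(X)=0$ almost surely at both. This contradicts (b). ∎

**Formula (7).** For normal cells the $\phi_j^{st}$ are Hermite polynomials, so $\Omega$ is diagonal. Also $m=(m_1,0,\dots)$ and $d=(\theta,2\Delta_2,0,\dots)$. The maximizer in (4) is therefore a multiple of $(2\Delta_2,-\theta,0,\dots)$. Optimizing the multiple gives (7).

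**Formula (8).** Let $f$ be the common centered density, and put $r_s=1/p_{s0}+1/p_{s1}$. For the centered polynomial $g=\sum_jc_j\phi_j$, the objective in (4) is

$$2r_0\int vg\,f-(r_0+r_1)\int g^2f.$$

The constraint is $c_1=0$. Since $\phi_1'=1$ and $\phi_j'=j\phi_{j-1}$ for $j\ge2$, it says $\int g'f=0$, that is, $g\perp f'/f$ in $L^2(f)$. Polynomials are dense in $L^2(f)$ by A.4. Those orthogonal to $1$ and $f'/f$ are therefore dense in the orthogonal complement of these two functions. The projection of $v$ onto that complement has squared norm $\sigma^2-1/\mathcal I$. Thus

$$G=\frac{r_0^2(\sigma^2-1/\mathcal I)}{r_0+r_1},\qquad G_a=\frac{r_0^2\sigma^2}{r_0+r_1}.$$

## Appendix C. Proof of Theorem 3 and the Upper Bound in Theorem 1

Let $c$ and $\Gamma$ be the versions of $\hat c$ and $\hat\Gamma$ computed from the true moments and propensities. Put

$$\psi_{J,L}=\{\Gamma-(1-S)\tau\}/\rho=\psi_0-\pi c^\top\Phi/\rho.$$

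**Step 1: $\psi_{J,L}\to\psi_\star$ in $L^2(P)$ as $J,L\to\infty$.** The vector $c$ maximizes $2c^\top m-c^\top\Omega c-|c|^2/L$ over $d^\perp$. Its unpenalized objective thus lies in $[0,G]$. Comparison with any fixed finitely supported vector in $d^\perp$ shows that this objective tends to $G$ at each $x$. By dominated convergence, $\mathbb E\psi_{J,L}^2\to\mathbb V_\star$. Since $\psi_{J,L}-\psi_\star\in\mathcal C$ and $\psi_\star\perp\mathcal C$,

$$\mathbb E(\psi_{J,L}-\psi_\star)^2=\mathbb E\psi_{J,L}^2-\mathbb V_\star\to0.$$

**Step 2: first-order errors.** Take $J\ge J_0$ and $L\ge4J/\epsilon^2$. By A.4, $\mathbb E[|V|^j\mid X,S,T]\le(j/\epsilon^2)^j$. The true values therefore lie strictly inside the clipping ranges.

Below, $C$ denotes a quantity of size at most $L^{O(J^2)}$. The cumulants, $R$, $\Phi$, $m$ and $\Omega$ are polynomials in $V$, the moments, $\alpha$ and the $1/p_{st}$. Their degrees are $O(J)$ and their absolute coefficient sums are $J^{O(J)}$. On the clipping ranges, they and their first two derivatives in the nuisance values are thus bounded by $C(1+|V|^J)$, or by $C$ if $V$ does not appear.

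For any $a>0$, the inequality $|1-y^j|\ge|1-y|$ for $y>0$, together with (3) and A.4, gives

$$\Big\{\sum_{j\le J}(\Delta_j-a^j\Delta_j^W)^2\Big\}^{1/2}\ge\epsilon\,|1-a/\alpha|.\tag{14}$$

The estimated version of the left side is within $C\zeta$ of it, uniformly for $a\le L$. Comparing its values at $\hat\alpha$ and $\alpha$ gives $|\hat D|\le C\zeta$ and $|\hat\alpha-\alpha|\le C\zeta$.

Let $\Pi$ be the projection onto $d^\perp$. Since $|d|\ge\epsilon$, we have $\|\hat\Pi-\Pi\|\le2|\hat d-d|/\epsilon$. Removing negative eigenvalues does not increase the Frobenius distance to $\Omega$, and the inverse defining $\hat c$ has norm at most $L$. Hence $|\hat c|\le C$, $|\hat c-c|\le C\zeta$, and

$$|\hat\Gamma-\Gamma|\le C\zeta(X)(1+|V|^J).\tag{15}$$

**Step 3: the bias is of second order.** Condition on the training half and on $X$. Put $\hat Z=\hat\alpha^SV$. The cell mean of $\hat\phi_j^{st}(\hat Z)$ is the linear term in the expansion of the $j$th cumulant of $\hat Z$ about its estimated moments. It therefore equals that cumulant minus its estimate, up to $O(C\zeta^2)$. Also $p_{st}/\hat p_{st}=1+O(C\zeta)$. Summing over the four cells gives

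$$\mathbb E[\hat D_j+\hat\Phi_j\mid X]=\Delta_j\{1-(\hat\alpha/\alpha)^j\}+O(C\zeta^2)=(1-\hat\alpha/\alpha)\,\hat d_j+O(C\zeta^2).$$

Since $\hat c^\top\hat d=0$, the correction in (6) has conditional mean $O(C\zeta^2)$. Similarly, $\mathbb E[\hat\pi\hat R\mid X]=\pi(\theta-\hat\theta)+O(C\zeta^2)$. Thus

$$|\mathbb E(\hat\Gamma-\Gamma)|\le C\|\zeta\|_2^2.\tag{16}$$

By (15), (16) and Chebyshev's inequality within each half,

$$\hat\tau-\tau=\frac{\rho}{n_0}\sum_{i=1}^n\psi_{J,L}(O_i)+O_p\big(Cn^{-1/2}\|\zeta\|_2+C\|\zeta\|_2^2\big).\tag{17}$$

**Step 4: part (a).** Here $C=\exp\{O((\log\log n)^3)\}=n^{o(1)}$, so the remainder in (17) is $o_p(n^{-1/2})$. By Step 1 we may replace $\psi_{J,L}$ by $\psi_\star$, and the central limit theorem applies. Consistency of the variance estimate follows from (15), Step 1 and the law of large numbers.

**Step 5: part (b).** Fix $J,L$ as in Step 2 with $\mathbb E\psi_{J,L}^2\le\mathbb V_\star+\gamma/2$, and put $q=4J$. On $\mathcal U_{q,\delta}$, the propensities and the conditional moments up to order $4J$ are uniformly within $O(\delta)$ of their values at $P$. Applying (14) at $P'$, with $\epsilon/2$ in place of $\epsilon$, shows the same for the scale factor.

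For small $\delta$, Steps 2 and 3 therefore hold uniformly on $\mathcal U_{q,\delta}$. The variance of $\psi_{J,L}$, recomputed at $P'$, is at most $\mathbb V_\star+\gamma$, and its fourth moment is bounded. Part (b) follows from (17) and Lyapunov's central limit theorem.

If $X$ has finite support, Chebyshev's inequality applied to cell averages gives $\|\zeta\|_2=O_p(n^{-1/2+o(1)})$ in (a) and $O_{P_n}(n^{-1/2})$ in (b). ∎

**Upper bound in Theorem 1.** For finitely supported $X$, part (b) bounds the minimax risk by $\mathbb V_\star+\gamma$.

For general $X$, take any regular submodel $\{P_\eta\}$ in the neighborhood from (b). Use the moments and propensities of $P_0$ as the estimates in step 1 of the estimator. We check that they are accurate under $P_\eta$. For $g=1\{S=s,T=t\}V^j$ with $0\le j\le2J$, put

$$e(X)=\mathbb E_\eta[g\mid X]-\mathbb E_0[g\mid X],\qquad \varphi=e(X)\,(g-\mathbb E_0[g\mid X]).$$

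The Hellinger distance between $P_\eta$ and $P_0$ is $O(\eta)$. Conditional second moments of $g$ are bounded, and the covariate laws have bounded density ratios. By Cauchy–Schwarz,

$$\mathbb E_\eta e^2=(\mathbb E_\eta-\mathbb E_0)\varphi\le O(\eta)\,(\mathbb E_\eta\varphi^2+\mathbb E_0\varphi^2)^{1/2}\le O(\eta)\,(\mathbb E_\eta e^2)^{1/2}.$$

Hence $\|\zeta\|_2=O(\eta)$, and (b) applies along every sequence $\eta=O(n^{-1/2})$. The local asymptotic minimax theorem then forces $\dot\tau^2/I\le\mathbb V_\star+\gamma$. Since $\gamma$ is arbitrary, Theorem 1 follows. ∎

## Appendix D. Proof of Theorem 4

The stratified difference of primary means is uniformly asymptotically normal on $\mathcal U_{q,\delta}$, with variance $\mathbb V_0+O(\delta)$. This gives the upper bound.

For the lower bound, apply Steps 2–4 of Appendix A to the primary cells only, with $h=\pi R/\rho$ and $a=0$. Identity (11) is not needed for these cells. We obtain latent laws $F_{t,\eta}=F_t^u*k_{t,\eta}$ and a fixed primary error density $\nu=N_0^u*k$ with $|\nu'|\le C\nu$. If the auxiliary conditional laws do not vary with $\eta$, the Cramér–Rao bound of this family can be made at least $\mathbb V_0-\gamma$, for any $\gamma>0$. We now approximate it by a family in $\mathcal M_{\rm mon}$ with that property.

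**Discretizing the latent laws.** Work within one stratum. The density of $F_{t,\eta}$ is $f_t+\eta\dot f_t$, where $|\dot f_t|\le Cf_t$ and $\int\dot f_t=0$. Since $F_t^u$ has exponential tails, $f_t(y)\asymp(1+|y|)^{-r}$. Let $Q_{t,\eta}$ be the quantile function, and write $Q_t=Q_{t,0}$. By the implicit function theorem,

$$\dot Q_t=-\frac{1}{f_t(Q_t)}\int_{-\infty}^{Q_t}\dot f_t,\qquad\text{so}\qquad|\dot Q_t|\le C(1+|Q_t|).$$

Draw independent uniform variables $w_{ti}$ on $(0,1)$. Replace $F_{t,\eta}$ by the uniform law on the atoms $Q_{t,\eta}(w_{ti})$, $i\le\ell$. Each primary cell is now a finite location mixture of $\nu$ with bounded score, so it is differentiable in quadratic mean. Its density and derivative at zero are

$$f^{(\ell)}(y)=\frac1\ell\sum_i\nu(y-Q_t(w_{ti})),\qquad \dot f^{(\ell)}(y)=-\frac1\ell\sum_i\dot Q_t(w_{ti})\,\nu'(y-Q_t(w_{ti})).$$

By the strong law, Fubini's theorem and integration by parts, these almost surely converge to $f_t*\nu$ and $\dot f_t*\nu$ for almost every $y$. Moreover,

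$$\frac{\dot f^{(\ell)}(y)^2}{f^{(\ell)}(y)}\le\frac C\ell\sum_i\dot Q_t(w_{ti})^2\,\nu(y-Q_t(w_{ti})).$$

The right side converges almost everywhere, and its integral converges to the integral of its limit. By generalized dominated convergence, the information converges to that of the original family. The strong law also gives convergence of the arm means and their derivatives, and convergence of the latent laws in $W_q$. Fix a realization with these properties and distinct atoms, and take $\ell$ large.

**Moving the perturbation into the link.** Let $U(t)$ be uniform on the atoms $Q_t(w_{ti})$ for every $\eta$. Generate $\alpha W(t)$ by adding to $U(t)$ an independent error with law $N_1^u$. The auxiliary conditional laws then do not depend on $\eta$.

The $2\ell$ atoms are distinct. For small $\eta$, adding small disjoint bumps to the identity gives a smooth, strictly increasing function $g_\eta$ with

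$$g_\eta(Q_t(w_{ti}))=Q_{t,\eta}(w_{ti})\qquad\text{for all }t,i.$$

Adding an error with density $\nu$ to $g_\eta(U(t))$ produces exactly the primary laws constructed above. The error means can be absorbed in $g_\eta$ and $\beta$. The family therefore lies in $\mathcal M_{\rm mon}$ and in $\mathcal U_{q,\delta}$, and its Cramér–Rao bound is at least $\mathbb V_0-2\gamma$. Since $\gamma$ is arbitrary, the theorem follows. ∎
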